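# Multilevel Sequential Feedback Optimization: Optimal Dynamic Regret under Persistent Random Operating Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study feedback optimization of the expected steady-state cost of a contractive nonlinear plant whose random operating condition has a drifting distribution. Huang and Grammatico proved an expected dynamic regret of $\mathcal O(\sqrt{T(1+\Delta_T)}+V_T)$, where $\Delta_T$ is the path length of the optimizer and $V_T$ is the expected path length of the operating condition. This bound is linear in $T$ whenever the noise persists. We give a controller that, like theirs, uses one linearization per step. For bounded independent conditions, its regret is $\mathcal O(1+\Delta_T+\sqrt{(1+\Delta_T)\min\{T,V_T\}})$, and it needs no knowledge of $T$, $\Delta_T$ or $V_T$. This rate is minimax optimal when $1+\Delta_T\le V_T\le T$. The rate $\mathcal O(\sqrt{T(1+\Delta_T)})$ also holds for unbounded and correlated conditions, including Gaussian autoregressive inflow. The controller linearizes at states that the plant has not visited, and we prove that this is necessary. Tracking and almost-sure convergence guarantees under persistent noise are obtained as well.

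**Index Terms.** Feedback optimization, dynamic regret, multilevel Monte Carlo, minimax lower bounds.

## I. Introduction

Feedback optimization steers a plant toward its best steady state by feeding measurements into an optimization algorithm [1]. It relies on the measured output being close to the steady-state output. This can fail when the operating condition fluctuates as fast as the plant responds. In a wind farm, for instance, the inflow changes before the wakes have settled, however slowly the set-points are moved.

Several recent methods address changing conditions. Bianchin et al. [2] treat stochastic disturbances for linear plants, whose sensitivity is a constant matrix. For nonlinear plants, He et al. [3] consider deterministic disturbances, and the direct-search guarantees of Robert and Bianchin [4] retain terms for disturbance variability and transient mismatch. Carnevale et al. [5] allow a random nonlinear plant whose steady state is the same for all noise values.

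The closest work is that of Huang and Grammatico [6], which builds on their deterministic method [7]. Their stochastic sequential feedback optimization (S2FO) linearizes the plant at the measured state and the realized condition $\theta_t$. For independent conditions and a step size tuned to $T$ and $\Delta_T$, they prove [6, Theorem III.4 and Remark 2]
$$
\mathbb E[\mathrm{reg}(T)]=\mathcal O\big(\sqrt{T(1+\Delta_T)}+V_T\big),\qquad V_T:=\sum_{t=2}^T\mathbb E\|\theta_t-\theta_{t-1}\|. \tag{1}
$$
To our knowledge, this is the best available bound for the problem. However, $V_T$ grows linearly even for a fixed nondegenerate distribution. In that case (1) is no better in order than the trivial bound.

We show that the term $V_T$ is caused by the choice of linearization point, and that it can be removed without additional linearizations. Our contributions are the following.

- We introduce multilevel sequential feedback optimization (ML-SFO). For bounded independent conditions, it improves (1) to
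$$\mathcal O\big(1+\Delta_T+\sqrt{(1+\Delta_T)\min\{T,V_T\}}\big),$$
with no logarithmic factor and no tuning to the horizon or the drift. The general statement (Theorem III.5) covers every comparator sequence, as well as unbounded and dependent conditions.
- We prove a matching lower bound (Theorem III.6). We also show that every controller that linearizes only at visited states has worst-case regret $\Omega(V_T)$ with a constant optimizer, and $T^{1-o(1)}$ with i.i.d. uniform conditions (Theorem III.7). On the same instances, ML-SFO has regret $\mathcal O(1+\sqrt{V_T})$ and $\mathcal O(\sqrt T)$, respectively.
- For strongly convex costs, we obtain a tracking bound with no noise floor, and almost-sure convergence when the limiting distribution is nondegenerate (Theorems III.8 and III.9).

## II. Problem Formulation and Algorithm

The plant is
$$
x_{t+1}=f(x_t,u_t,\theta_t),\qquad t\ge1, \tag{2}
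$$
with state $x_t\in\mathbb R^n$, deterministic $x_1$, input $u_t\in\mathcal U$ and exogenous condition $\theta_t\in\Theta\subseteq\mathbb R^d$. The set $\mathcal U\subset\mathbb R^p$ is compact, convex and contained in the ball of radius $R>0$ about the origin. As in the analysis of [6], the output is the state.

The controller chooses $u_t$ and then observes $x_t$ and $\theta_t$. A *linearization* is one evaluation of $(\nabla_xf,\nabla_uf)$ at one point. The controller cannot evaluate $f$ or the steady-state map. Adding a function of $\theta$ to $f$ changes no linearization, so the measurements are indispensable.

### A. Steady-State Mapping and Stochastic Optimization

**Assumption 1.** The map $f$ is continuously differentiable in $(x,u)$, and:

1. $\|\nabla_xf\|\le\rho$ everywhere, for some $\rho\in(0,1)$;
2. $\nabla_uf$ is bounded, and $\nabla_xf,\nabla_uf$ are $L$-Lipschitz in $(x,u,\theta)$;
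3. the fixed point $h(u,\theta)$ of $f(\cdot,u,\theta)$ satisfies $\|h(u,\theta)-h(u',\theta')\|\le L_h(\|u-u'\|+\|\theta-\theta'\|)$.

Let $P_t$ be the law of $\theta_t$, assumed to have a finite first moment. Given a known cost $J(u,y)$, put $\tilde J(u,\theta):=J(u,h(u,\theta))$ and $F_t(u):=\int\tilde J(u,\theta)\,dP_t(\theta)$. For a deterministic sequence $v=(v_t)$ in $\mathcal U$, define
$$
\mathrm{reg}(T;v):=\sum_{t=1}^T\big(F_t(u_t)-F_t(v_t)\big),\qquad \Delta_T(v):=\sum_{t=2}^T\|v_t-v_{t-1}\|. \tag{3}
$$
Taking $v_t=u_t^\star\in\arg\min_{\mathcal U}F_t$ gives the quantities $\mathrm{reg}(T)$ and $\Delta_T$ in (1).

**Assumption 2.** The gradient of $J$ is bounded and Lipschitz, and each $F_t$ is convex on $\mathcal U$.

**Assumption 3.** The process $(\theta_t)$ is independent of the controller's randomization. For $t\ge2$, the controller can compute from $\theta_1,\dots,\theta_{t-1}$ a finite number $\beta_t$ such that, almost surely,
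$$
\sum_{j\ge t}d_{\rm TV}\big(\mathrm{Law}(\theta_j\mid\theta_1,\dots,\theta_{t-1}),P_j\big)\le\beta_t. \tag{4}
$$
We set $\beta_1:=0$.

The hypotheses of [6, Theorem III.4] imply all three assumptions. In particular, independent conditions correspond to $\beta_t\equiv0$, and we use this value whenever the conditions are independent.

*Remark 1.* For any constant $c$, we have $\mathbb E\|\theta_t-\mathbb E\theta_t\|\le2\mathbb E\|\theta_t-c\|$. Independence therefore gives $V_T\ge\frac12\sum_{t=2}^T\mathbb E\|\theta_t-\mathbb E\theta_t\|$. Hence (1) is sublinear only if the noise vanishes on average.

### B. Multilevel Sequential Feedback Optimization

One linearization suffices to evaluate
$$
\Gamma(x,u,\theta):=\nabla_uJ(u,x)+\big[(I-\nabla_xf)^{-1}\nabla_uf\big]^{\!\top}\nabla_yJ(u,x), \tag{5}
$$
where the Jacobians are taken at $(x,u,\theta)$. S2FO uses $\Gamma(x_t,u_t,\theta_t)$, whereas the true sample gradient is $\nabla\tilde J(u_t,\theta_t)=\Gamma(h(u_t,\theta_t),u_t,\theta_t)$. ML-SFO estimates the difference on a few past samples and spreads this work over time.

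*Measured residual.* Fix a threshold $B\in[0,\infty]$. The main choice is $B=\infty$, and finite values serve for heavy-tailed conditions. Set $q_1:=0$, $\omega_1:=1$ and $\omega_t:=0$ for $t\le0$. For $t\ge2$, let
$$
\begin{aligned}
\kappa_t&:=\min\{\|\theta_t-\theta_{t-1}\|,B\},\qquad q_t:=\rho q_{t-1}+L_h(\|u_t-u_{t-1}\|+\kappa_t),\\
\omega_t&:=\min\{1,\|x_t-x_{t-1}\|+\|u_t-u_{t-1}\|+\|\theta_t-\theta_{t-1}\|\}+q_t+q_t^2 .
\end{aligned} \tag{6}
$$
Let $r_t:=x_{t+1}-x_t$, and let $\bar r_t$ be its projection onto the ball of radius $2q_t$ about the origin.

*Continuation toward the steady state.* For a past time $s$, define
$$\varphi_s(z):=(I-\nabla_xf(z,u_s,\theta_s))^{-1}\bar r_s .$$
When $\bar r_s=r_s$, the flow of $\varphi_s$ carries $x_s$ to $h(u_s,\theta_s)$ in unit time. For a level $\ell\ge1$, take $N=16^{\ell-1}$, start at $z_0=x_s$, and iterate
$$
\tilde z_j=z_j+\frac{\tau_j}{N}\varphi_s(z_j),\qquad z_{j+1}=z_j+\frac1N\varphi_s(\tilde z_j),\qquad 0\le j<N, \tag{7}
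$$
with independent $\tau_j$ uniform on $[0,1]$. Put $\Gamma_s^\ell:=\Gamma(z_N,u_s,\theta_s)$ and $\Gamma_s^0:=\Gamma(x_s,u_s,\theta_s)$. Using fresh random numbers in each run of (7), define
$$
X_{0,s}:=\Gamma_s^0,\qquad X_{\ell,s}:=\Gamma_s^\ell-\Gamma_s^{\ell-1}\quad(\ell\ge1). \tag{8}
$$
Since $\Gamma^\ell_s$ needs $2N+1$ linearizations, $X_{\ell,s}$ needs at most $16^\ell$.

*Schedule.* Let $b_\ell:=2\cdot32^\ell$, $\varepsilon_\ell:=2^{-16\ell/3}$ and $k_\ell(t):=\lceil t/b_\ell\rceil$. Level $\ell$ divides time into the blocks $I_{\ell,k}:=\{(k-1)b_\ell+1,\dots,kb_\ell\}$. It owns the time steps that are odd multiples of $2^\ell$. Every step has exactly one owner, and level $\ell$ owns exactly $16^\ell$ steps in each of its blocks.

For $k\ge1$, level $\ell$ draws $s$ uniformly from $I_{\ell,k}$. It computes $Y_{\ell,k}:=X_{\ell,s}$ during the steps it owns in $I_{\ell,k+1}$. We set $Y_{\ell,k}:=0$ for $k\le0$. The gradient surrogate is
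$$
\hat g_t:=\sum_{\ell\ge0}\big(3Y_{\ell,k_\ell(t)-2}-2Y_{\ell,k_\ell(t)-3}\big), \tag{9}
$$
where the extrapolation compensates for the delay of two blocks. Given a constant $K$, the controller also computes a price for moving the input, $a_t:=\bar a_t+K\beta_t$, where
$$
\bar a_t:=K\sum_{\ell\ge0}\varepsilon_\ell\!\!\sum_{s=t-4b_\ell}^{t-1}\!\!\omega_s+2\sum_{\ell\ge1}b_\ell\big(\|Y_{\ell,k_\ell(t)-2}\|+\|Y_{\ell,k_\ell(t)-3}\|\big). \tag{10}
$$
Only $\mathcal O(\log t)$ of the vectors in (9) and (10) are nonzero, and the tail of the first series in (10) is geometric.

*Input update.* The *phase* at time $t$ is the least integer $j\ge0$ with $\sum_{s\le t}a_s^2\le4^j$. Phase $j$ runs candidates $i=0,\dots,j$ with step sizes $\alpha_i=2^{i-j-3}$ and combines them at rate $\eta=2^{-j}/(8R^2)$. Fix $u^\circ\in\mathcal U$. At the first time $t$ of a phase, reset $u_{t-1,i}:=u^\circ$ and the probability weights $\pi_{t-1,i}\propto2^{-i}$. Then update
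$$
\begin{aligned}
u_{t,i}&=\Pi_{\mathcal U}(u_{t-1,i}-\alpha_i\hat g_t),\qquad \delta_{t,i}=\|u_{t,i}-u_{t-1,i}\|,\\
c_{t,i}&=\langle\hat g_t,u_{t,i}\rangle+a_t\delta_{t,i}+2\delta_{t,i}^2,\\
\pi_{t,i}&\propto\pi_{t-1,i}\,e^{-\eta c_{t,i}},\qquad u_t=\textstyle\sum_i\pi_{t,i}u_{t,i}.
\end{aligned} \tag{11}
$$

**Algorithm 1 (ML-SFO).** *Require:* $\rho,L_h,R,K,B$ and $u^\circ$. For $t=1,2,\dots$:

1. **Surrogate and price:** compute $\hat g_t$ and $a_t$ from past data.
2. **Input update:** compute $u_t$ by (11) and apply it.
3. **Measurement:** observe and store $x_t,\theta_t$, and update (6).
4. **Linearization:** let $\ell$ be the owner of $t$ and $k=k_\ell(t)-1$. If $k\ge1$ and $Y_{\ell,k}$ is unfinished, perform the next linearization it needs.

### C. Comparison with Closely Related Algorithms

*Sequential feedback optimization.* The sensitivity formula in (5) and the mismatch recursion used in Lemma III.2 come from [6], [7]. ML-SFO keeps their budget of one linearization per step. It additionally stores past operating points and evaluates the Jacobians away from the measured trajectory.

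*Multilevel and bilevel methods.* Telescoping across accuracy levels is the multilevel Monte Carlo idea, see Giles [8] and Rhee and Glynn [9]. Hu et al. [10] apply it to bilevel problems whose inner solution depends on a random context. They query the inner objective's gradient, fix the distribution and bound the expected cost. Here only Jacobians can be queried, the distribution drifts, and the budget holds at every step. Scheme (7) is a randomized Runge–Kutta method, as analyzed in [11], applied to the classical Newton homotopy [12].

*Online optimization without a plant.* With exact sample gradients, regret bounds of the same form as ours are known from Zhao et al. [13] and Chen et al. [14]. They use gradient extrapolation and negative movement terms, as in Chiang et al. [15]. Update (11) adapts the step-size ensembles of [16], [17], and the conversion of delay into a time-varying movement price appears in Qiu et al. [18]. The new ingredient is an estimator that works within the per-step budget and whose bias, sampling error and delay are all covered by such a price (Lemma III.3).

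## III. Main Results

Throughout, $C$ denotes a constant that may change from line to line. Unless stated otherwise, it depends only on $R$, $K$ and the constants in Assumptions 1 and 2. In particular, it does not depend on $B$, $T$, the dimensions or the law of $(\theta_t)$. We write $e_1:=\mathbb E\|x_1-h(u_1,\theta_1)\|$ and
$$
Q_T(B):=\sum_{t=2}^T\mathbb E[\kappa_t^2+\kappa_t^4+\beta_t^2],\qquad V_T(B):=\sum_{t=2}^T\mathbb E\big(\|\theta_t-\theta_{t-1}\|-B\big)_+ . \tag{12}
$$
Thus $V_T(0)=V_T$ and $V_T(\infty)=0$.

### A. Preliminary Results

Call the random numbers used for $Y_{\ell,k}$ its *seed*. The seeds are mutually independent. Let $\mathcal G_t$ be generated by $\theta_1,\dots,\theta_{t-1}$ and the seeds with $(k+1)b_\ell<t$. By induction, $x_t,\hat g_t,a_t$ and $u_t$ are $\mathcal G_t$-measurable.

The first three lemmas hold under Assumptions 1 and 2, for any rule that produces $\mathcal G_t$-measurable inputs in $\mathcal U$. We write $\mathbb E_\tau$ for the average over the random numbers in (7), with the plant data held fixed.

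**Lemma III.1.** For each $s$ there is a vector $\gamma_s$, determined by $(x_s,u_s,\theta_s,q_s)$, such that $\|\gamma_s\|\le C$ and, for all $\ell\ge0$,
$$
\|\gamma_s-\nabla\tilde J(u_s,\theta_s)\|\le C\|r_s-\bar r_s\|,\qquad\big(\mathbb E_\tau\|\Gamma_s^\ell-\gamma_s\|^2\big)^{1/2}\le C\varepsilon_\ell\,\omega_s .
$$

The error decreases faster than the delay grows, in the sense that $\sum_\ell b_\ell\varepsilon_\ell=2\sum_\ell2^{-\ell/3}<\infty$. This is why no logarithm appears below.

**Lemma III.2.** Let $\Omega_T:=\sum_{t=1}^T\mathbb E\omega_t^2$ and $S_T:=\sum_{t=2}^T\mathbb E\|u_t-u_{t-1}\|^2$. Then
$$
\sum_{t=1}^T\mathbb E\|r_t-\bar r_t\|\le C\big(e_1+V_T(B)\big),\qquad\Omega_T\le C\big(1+S_T+Q_T(B)+e_1+V_T(B)\big).
$$

The surrogate $\hat g_t$ reuses old samples, so it is not conditionally unbiased. The next lemma replaces unbiasedness.

**Lemma III.3.** There is a constant $K_0$, depending only on the constants in Assumptions 1 and 2, such that the following holds for $K\ge K_0$. There are random vectors $Z_t$, with $Z_1=0$, and $\mathcal G_{t+1}$-measurable $M_t$, for which
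$$
\gamma_t-\hat g_t=Z_{t+1}-Z_t+M_t,\qquad\mathbb E[M_t\mid\mathcal G_t]=0,\qquad\|Z_t\|\le\bar a_t . \tag{13}
$$
Moreover, $\sum_{t=1}^{T+1}\mathbb E\bar a_t^2\le C\Omega_T$.

After summation by parts, (13) costs $\bar a_t$ per unit of input movement. Update (11) pays this cost and leaves a quadratic term to spare.

**Lemma III.4.** For all sequences $\hat g_t\in\mathbb R^p$, $a_t\ge0$ and $v_t\in\mathcal U$, with $D:=1+\Delta_T(v)$, update (11) satisfies
$$
\sum_{t=1}^T\langle\hat g_t,u_t-v_t\rangle+\sum_{t=2}^T\big(a_t\|u_t-u_{t-1}\|+\|u_t-u_{t-1}\|^2\big)\le C\Big(D+\sqrt{D\textstyle\sum_{t=1}^Ta_t^2}\Big).
$$

### B. Expected Dynamic Regret

**Theorem III.5.** Let Assumptions 1–3 hold. Let $K$ exceed a threshold that depends only on $R$ and the constants in Assumptions 1 and 2. For every $B\in[0,\infty]$, Algorithm 1 performs at most one linearization per step and satisfies
$$
\mathbb E[\mathrm{reg}(T;v)]\le C\Big(1+e_1+\Delta_T(v)+\sqrt{(1+\Delta_T(v))\,Q_T(B)}+V_T(B)\Big) \tag{14}
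$$
for all $T\ge1$ and all deterministic sequences $v$ in $\mathcal U$.

*Remark 2.* Three cases of (14), with $v_t=u_t^\star$, show the improvement over (1).

1. Under exactly the hypotheses of [6], the choice $B=0$ gives $\mathcal O(1+\Delta_T+V_T)$. Since $\Delta_T\le2RT$, this is never worse in order than (1), and the explicit dependence on $T$ disappears.
2. If $\Theta$ is also bounded, the choice $B=\infty$ gives $Q_T(\infty)=\mathcal O(\min\{T,V_T\})$. Therefore
$$\mathbb E[\mathrm{reg}(T)]=\mathcal O\big(1+\Delta_T+\sqrt{(1+\Delta_T)\min\{T,V_T\}}\big). \tag{15}$$
3. If $\sup_t\mathbb E[\|\theta_t-\theta_{t-1}\|^4+\beta_t^2]<\infty$, the choice $B=\infty$ gives $\mathcal O(\sqrt{T(1+\Delta_T)})$. Sublinear regret then requires only $\Delta_T=o(T)$.

**Example 1.** The simulations in [6] use Gaussian autoregressive inflow, which the independence assumption of that paper excludes. Let $\theta_t=m_t+\xi_t$ with a bounded deterministic trend $m_t$. Let $\xi_0=0$ and $\xi_t=\Lambda\xi_{t-1}+\epsilon_t$, where $\|\Lambda\|<1$ and the $\epsilon_t$ are independent centered Gaussians with covariances between $\sigma_-^2I\succ0$ and $\sigma_+^2I$.

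Given $\theta_1,\dots,\theta_{t-1}$, the vector $\theta_j$ is Gaussian with mean $m_j+\Lambda^{j-t+1}\xi_{t-1}$ and a deterministic covariance of at least $\sigma_-^2I$. The law $P_j$ is the mixture of these laws. By convexity and Pinsker's inequality, the $j$th term in (4) is at most
$$\|\Lambda\|^{j-t+1}\big(\|\xi_{t-1}\|+\mathbb E\|\xi_{t-1}\|\big)/(2\sigma_-).$$
So (4) holds with $\beta_t=c(1+\|\theta_{t-1}\|)$, where $c$ depends only on $d$ and on bounds for the model parameters. Case 3 applies, and the regret is $\mathcal O(\sqrt{T(1+\Delta_T)})$.

### C. Lower Bounds

A *scalar instance* has $n=p=d=1$, $\mathcal U=[-1,1]$, $J(u,y)=y+u^2/2$, and independent conditions in an interval of length one. All instances below satisfy Assumptions 1–3 and the hypotheses of [6, Theorem III.4]. Their regularity constants and $e_1$ are bounded by absolute constants, and $\rho=3/4$. Controllers may be randomized.

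**Theorem III.6.** Let $\Delta\ge0$ and $1+\Delta\le V\le T$. For every controller, even one that knows $f$, some scalar instance has $\Delta_T\le\Delta$, $V_T\le V$ and
$$\mathbb E[\mathrm{reg}(T)]\ge\tfrac1{40}\sqrt{(1+\Delta)V}.$$

Together with (15), this shows that the minimax regret in this range is $\Theta(\sqrt{(1+\Delta)V})$. The proof is the usual blockwise testing argument [19], [20].

Call a controller *trajectory-based* if its only access to the model is through linearizations at points $(x_s,u,\theta)$, where $x_s$ is a state it has measured. It may choose $u$ and $\theta$ freely, linearize any number of times, and know the laws $P_t$. S2FO is trajectory-based for every step-size rule.

**Theorem III.7.** Fix $T\ge1$ and a trajectory-based controller.

1. For every integer $1\le V\le T$, some scalar instance has $\Delta_T=0$, $V_T\le V$ and $\mathbb E[\mathrm{reg}(T)]\ge2^{-11}V$.
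2. Some scalar instance with $\theta_t$ i.i.d. uniform on $[0,1]$ has
$$\mathbb E[\mathrm{reg}(T)]\ge2^{-20}\,T\,2^{-6\sqrt{2\log_2(4T)}}=T^{1-o(1)}.$$

In both cases every $F_t$ is $1$-strongly convex.

Thus no sharper analysis of S2FO, and no retuning of it, can remove the term $V_T$ from (1).

### D. Instantaneous Tracking Error

In this subsection and the next, Assumptions 1 and 2 hold, $\Theta$ is bounded, the $\theta_t$ are independent, and $B=\infty$. We replace (11) by the single recursion
$$
u_1=u^\circ,\qquad u_t=\Pi_{\mathcal U}(u_{t-1}-\alpha_t\hat g_t). \tag{16}
$$
Constants may now also depend on $e_1$, the diameter of $\Theta$ and the modulus $\mu$ below.

**Theorem III.8.** Suppose that each $F_t$ is $\mu$-strongly convex, $\|u_t^\star-u_{t-1}^\star\|\le\bar\Delta$ for all $t$, and $\alpha_t\equiv\alpha\in(0,1/\mu]$. Then
$$
\mathbb E\|u_t-u_t^\star\|^2\le4R^2(1-\mu\alpha/3)^{t-1}+C\big(\alpha+\bar\Delta^2/\alpha^2\big).
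$$

This is the dependence on $\alpha$ and $\bar\Delta$ known without a plant [21]. For small $\bar\Delta>0$, the choice $\alpha=\bar\Delta^{2/3}$ gives an asymptotic error of $\mathcal O(\bar\Delta^{1/3})$. In contrast, the bound of [6, Theorem III.5], proved under a small-gain condition, contains a term proportional to $\sup_t\mathbb E\|\theta_{t+1}-\theta_t\|$ that remains when $\bar\Delta=0$.

### E. Almost Sure Convergence under Diminishing Step Sizes

**Theorem III.9.** Let $(\alpha_t)$ be positive and nonincreasing, with $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$. Suppose that $W_1(P_t,P_\infty)\to0$ for a law $P_\infty$ on $\Theta$, and that $F_\infty:=\int\tilde J(\cdot,\theta)\,dP_\infty$ is $\mu$-strongly convex. Then $u_t\to u_\infty^\star:=\arg\min_{\mathcal U}F_\infty$ almost surely.

Here $W_1$ is the Wasserstein-1 distance, and no rate of convergence is needed. By Remark 1, the summability hypothesis of [6, Theorem III.7] forces $P_\infty$ to be a point mass. Theorem III.9 has no such restriction.

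## IV. Conclusion

Under persistent noise, the measured trajectory can miss the steady states that define the objective. Linearizing only at visited states then leads to nearly linear worst-case regret. One well-placed linearization per step restores the minimax rate.

The optimality statement concerns the dependence on $T$, $\Delta_T$ and $V_T$ when $1+\Delta_T\le V_T\le T$. We have not optimized the dependence on $1/(1-\rho)$, nor shown that the additive term $\Delta_T$ is needed outside this range. Partial state measurements, inexact Jacobians and numerical tests on wind farm models are left for future work.

## Appendix

Put $H:=1/(1-\rho)$. We have $\|(I-\nabla_xf)^{-1}\|\le H$, and the resolvent identity shows that this inverse is $H^2L$-Lipschitz. Hence $\Gamma$ is bounded and Lipschitz. Differentiating the fixed-point equation gives $\nabla\tilde J(u,\theta)=\Gamma(h(u,\theta),u,\theta)$. This gradient is therefore bounded and Lipschitz as well, and $\nabla F_t=\int\nabla\tilde J(\cdot,\theta)\,dP_t$.

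We also use the projection inequality. If $u^+=\Pi_{\mathcal U}(u-\alpha g)$ and $v\in\mathcal U$, then
$$
2\alpha\langle g,u^+-v\rangle\le\|u-v\|^2-\|u^+-v\|^2-\|u^+-u\|^2. \tag{17}
$$

### A. Proofs in Section III-A

*Proof of Lemma III.1.* Fix $s$, and write $\Phi(z):=z-f(z,u_s,\theta_s)$, $\varphi:=\varphi_s$ and $\varrho:=\|\bar r_s\|\le2q_s$. By the contraction principle, $\Phi$ is a bijection of $\mathbb R^n$ with an $H$-Lipschitz inverse. Also $\Phi(x_s)=-r_s$ and $\Phi(h(u_s,\theta_s))=0$. Define
$$z^*:=\Phi^{-1}(\bar r_s-r_s),\qquad\gamma_s:=\Gamma(z^*,u_s,\theta_s).$$
Then $\|z^*-h(u_s,\theta_s)\|\le H\|r_s-\bar r_s\|$ and $\|z^*-x_s\|\le H\varrho$. These give the first claim and the case $\ell=0$ of the second.

Now let $\ell\ge1$ and $\delta:=1/N$. The field $\varphi$ is bounded by $H\varrho$ and is $H^2L\varrho$-Lipschitz, so
$$\|\varphi(\tilde z_j)-\varphi(z_j)\|\le\delta LH^3\varrho^2 .$$
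Consider the defect $E_j:=\Phi(z_{j+1})-\Phi(z_j)-\delta\bar r_s$. Since $\Phi'(\tilde z_j)\varphi(\tilde z_j)=\bar r_s$,
$$
E_j=\delta\int_0^1\big[\Phi'(z_j+\sigma\delta\varphi(\tilde z_j))-\Phi'(\tilde z_j)\big]\varphi(\tilde z_j)\,d\sigma .
$$
We compare it with
$$
E_j^\circ:=\delta\int_0^1\big[\Phi'(z_j+\sigma\delta\varphi(z_j))-\Phi'(z_j+\tau_j\delta\varphi(z_j))\big]\varphi(z_j)\,d\sigma .
$$
Given $\tau_0,\dots,\tau_{j-1}$, the vector $E_j^\circ$ has mean zero and norm at most $\delta^2LH^2\varrho^2$. Replacing the two occurrences of $\varphi(\tilde z_j)$ in $E_j$ one at a time gives $\|E_j-E_j^\circ\|\le2\delta^3L^2H^4\varrho^3$.

The defects sum to $\Phi(z_N)-\Phi(z^*)$. Since $\Gamma$ is both bounded and Lipschitz,
$$
\|\Gamma_s^\ell-\gamma_s\|\le C\Big\|\sum_jE_j^\circ\Big\|+C\min\{1,\varrho^3N^{-2}\}.
$$
By orthogonality of martingale increments, the first term has root mean square at most $C\varrho^2N^{-3/2}$. Since $\min\{1,y\}\le y^{2/3}$, the second is at most $C\varrho^2N^{-4/3}$. Finally, $N^{-4/3}=16^{4/3}\varepsilon_\ell$ and $\varrho^2\le4\omega_s$. ∎

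*Proof of Lemma III.2.* Let $\zeta_t:=(\|\theta_t-\theta_{t-1}\|-B)_+$. Define $\nu_1:=\|x_1-h(u_1,\theta_1)\|$ and $\nu_t:=\rho\nu_{t-1}+L_h\zeta_t$. Assumption 1 gives, as in [6, Lemma III.2],
$$
\|x_t-h(u_t,\theta_t)\|\le\rho\|x_{t-1}-h(u_{t-1},\theta_{t-1})\|+L_h(\|u_t-u_{t-1}\|+\kappa_t+\zeta_t).
$$
By induction, the left side is at most $q_t+\nu_t$. Contractivity then gives
$$
\|r_t\|\le2(q_t+\nu_t),\qquad\|r_t-\bar r_t\|\le2\nu_t. \tag{18}
$$
The first claim follows from $\sum_{t\le T}\mathbb E\nu_t\le H(e_1+L_hV_T(B))$.

For the second claim, use $x_t-x_{t-1}=r_{t-1}$, (18), and the inequality $\min\{1,y+y'\}^2\le2y^2+2y'$ for $y,y'\ge0$. For $t\ge2$, these give
$$
\omega_t^2\le C\big(q_{t-1}^2+q_t^2+q_t^4+\|u_t-u_{t-1}\|^2+\kappa_t^2+\nu_{t-1}+\zeta_t\big).
$$
For $m\in\{2,4\}$, Young's convolution inequality gives
$$\sum_{t\le T}q_t^m\le(HL_h)^m\sum_{t=2}^T(\|u_t-u_{t-1}\|+\kappa_t)^m .$$
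Use $\|u_t-u_{t-1}\|^4\le4R^2\|u_t-u_{t-1}\|^2$, sum over $t$, and take expectations. ∎

*Proof of Lemma III.3.* Let $d_{\ell,s}:=\mathbb E_\tau X_{\ell,s}$ for $s\ge1$, and $d_{\ell,s}:=0$ for $s\le0$. By Lemma III.1,
$$
\sum_{\ell\ge0}d_{\ell,s}=\gamma_s,\qquad\|d_{\ell,s}\|\le\big(\mathbb E_\tau\|X_{\ell,s}\|^2\big)^{1/2}\le C\varepsilon_\ell\omega_s\quad(\ell\ge1), \tag{19}
$$
where $C$ does not depend on $K$.

Fix a level $\ell$, and write $b$, $d_s$, $Y_k$, $I_k$ without the index $\ell$. Let $\hat g_{\ell,t}$ be the $\ell$th summand of (9). Define
$$
M_{\ell,t}:=\sum_{s\in I_k}d_s-bY_k\quad\text{if }t=(k+1)b\text{ with }k\ge1,
$$
and $M_{\ell,t}:=0$ otherwise. At $t=(k+1)b$, the data of block $k$ are $\mathcal G_t$-measurable. The seed of $Y_k$ is independent of $\mathcal G_t$ and is $\mathcal G_{t+1}$-measurable. Hence $\mathbb E[M_{\ell,t}\mid\mathcal G_t]=0$. For $\ell\ge1$, the same conditioning and (19) give
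$$
\mathbb E\|Y_k\|^2\le C\varepsilon_\ell^2\,b^{-1}\sum_{s\in I_k}\mathbb E\omega_s^2 . \tag{20}
$$

Set $Z_{\ell,t}:=\sum_{s=1}^{t-1}(d_s-\hat g_{\ell,s}-M_{\ell,s})$. Write $t-1=(k-1)b+i$ with $0\le i<b$, so that $k=k_\ell(t)$. Then
$$
\begin{aligned}
\sum_{s<t}(d_s-M_{\ell,s})&=b\sum_{j\le k-2}Y_j+\sum_{s=(k-2)b+1}^{t-1}d_s,\\
\sum_{s<t}\hat g_{\ell,s}&=b\sum_{j\le k-3}Y_j+2bY_{k-3}+i\,(3Y_{k-2}-2Y_{k-3}).
\end{aligned}
$$
Subtracting,
$$
Z_{\ell,t}=\sum_{s=(k-2)b+1}^{t-1}d_s+(b-3i)Y_{k-2}-2(b-i)Y_{k-3}. \tag{21}
$$

For $\ell\ge1$, (19) and (21) give
$$\|Z_{\ell,t}\|\le C\varepsilon_\ell\sum_{s=t-4b}^{t-1}\omega_s+2b\big(\|Y_{k-2}\|+\|Y_{k-3}\|\big).$$

For $\ell=0$, we have $b=2$. With the convention $\Gamma_s^0:=0$ for $s\le0$, expression (21) is a linear combination of the vectors $\Gamma_s^0$ with $t-8<s<t$. Its coefficients are bounded, and their sum is $(b+i)+(b-3i)-2(b-i)=0$. Moreover, $\|\Gamma_s^0-\Gamma_{s-1}^0\|\le C\omega_s$ for every integer $s$. Hence $\|Z_{0,t}\|\le C\sum_{s=t-8}^{t-1}\omega_s$.

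Let $K_0$ be the larger of the constants in these two bounds. Then $Z_t:=\sum_\ell Z_{\ell,t}$ converges absolutely and $\|Z_t\|\le\bar a_t$. The sum $M_t:=\sum_\ell M_{\ell,t}$ has finitely many nonzero terms. Identity (13) now follows from (19).

It remains to bound $\bar a$ in the norm $|||A|||:=(\sum_{t=1}^{T+1}\mathbb E\|A_t\|^2)^{1/2}$. The window sum of level $\ell$ in (10) consists of $4b_\ell$ delayed copies of $\omega$, so its norm is at most $4b_\ell\sqrt{\Omega_T}$. Each block index occurs as $k_\ell(t)-2$ for at most $b_\ell$ values of $t$, and likewise as $k_\ell(t)-3$. By (20), each of the two corresponding sequences has norm at most $C\varepsilon_\ell\sqrt{\Omega_T}$. The triangle inequality gives
$$|||\bar a|||\le C\sum_\ell b_\ell\varepsilon_\ell\sqrt{\Omega_T}\le C\sqrt{\Omega_T}.\qquad∎$$

*Proof of Lemma III.4.* Consider the times $t\le T$ of one phase $j$. Over these times, $\sum a_t^2\le4^j$. Let $D_j$ be one plus the path length of $v$ within the phase. At the first time of the phase, replace $u_{t-1}$ by $u^\circ$. This changes the left side of the claim by at most $2Ra_t+4R^2\le C2^j$.

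Put $\sigma_t:=\|\pi_t-\pi_{t-1}\|_1$. Then $\|u_t-u_{t-1}\|\le\sum_i\pi_{t,i}\delta_{t,i}+R\sigma_t$, and therefore
$$
\begin{aligned}
\mathcal C_t&:=\langle\hat g_t,u_t\rangle+a_t\|u_t-u_{t-1}\|+\|u_t-u_{t-1}\|^2\\
&\le\langle\pi_t,c_t\rangle+Ra_t\sigma_t+2R^2\sigma_t^2 .
\end{aligned}
$$
For every $i$, the weight update gives the identity
$$
\eta\big(\langle\pi_t,c_t\rangle-c_{t,i}\big)=\log\frac{\pi_{t,i}}{\pi_{t-1,i}}-\mathrm{KL}(\pi_t\,\|\,\pi_{t-1}).
$$
The divergence is at least $\sigma_t^2/2$ by Pinsker's inequality. Since $2R^2\le1/(4\eta)$,
$$Ra_t\sigma_t+2R^2\sigma_t^2-\sigma_t^2/(2\eta)\le\eta R^2a_t^2 .$$
The initial weight of candidate $i$ is at least $2^{-i-1}$. Summing over the phase,
$$
\sum_t(\mathcal C_t-c_{t,i})\le\frac{i+1}\eta+\eta R^24^j\le C(i+1)2^j. \tag{22}
$$

Since $\alpha_i\le1/8$, we also have $a_t\delta_{t,i}+2\delta_{t,i}^2-\delta_{t,i}^2/(2\alpha_i)\le\alpha_ia_t^2$. Apply (17) and telescope, using that $v\mapsto\|u-v\|^2$ is $4R$-Lipschitz on $\mathcal U$ for $u\in\mathcal U$. This gives
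$$
\sum_t\big(c_{t,i}-\langle\hat g_t,v_t\rangle\big)\le CD_j/\alpha_i+\alpha_i4^j . \tag{23}
$$

Choose $i=\min\{j,\lfloor\frac12\log_2D_j\rfloor\}$. Then $i+1\le2^i\le\sqrt{D_j}$ and $1/\alpha_i\le8+16\cdot2^j/\sqrt{D_j}$. By (22) and (23), the phase contributes at most $C(D_j-1+2^j\sqrt D)$.

The last phase $j^*$ satisfies $2^{j^*}\le1+2(\sum_{t\le T}a_t^2)^{1/2}$, and $\sum_j(D_j-1)\le D$. Summing over the phases proves the claim. ∎

### B. Proofs in Section III-B

*Proof of Theorem III.5.* The linearization budget holds by construction. We may assume $Q_T(B)<\infty$. Then $\Omega_T<\infty$, and all terms below are integrable. Let $w_t:=u_t-v_t$ and $D:=1+\Delta_T(v)$. By convexity,
$$
\begin{aligned}
\mathrm{reg}(T;v)\le{}&\sum_t\langle\hat g_t,w_t\rangle+\sum_t\langle\gamma_t-\hat g_t,w_t\rangle+\sum_t\langle\nabla\tilde J(u_t,\theta_t)-\gamma_t,w_t\rangle\\
&+\sum_t\langle\nabla F_t(u_t)-\nabla\tilde J(u_t,\theta_t),w_t\rangle\;=:\;T_1+T_2+T_3+T_4 .
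\end{aligned}
$$

*First term.* Lemma III.3 gives $\sum_{t\le T}\mathbb Ea_t^2\le C(\Omega_T+Q_T(B))$. By Lemma III.4 and Jensen's inequality,
$$
\mathbb ET_1\le C\big(D+\sqrt{D(\Omega_T+Q_T(B))}\big)-S_T-\sum_{t=2}^T\mathbb E\big[a_t\|u_t-u_{t-1}\|\big].
$$

*Second term.* The vector $w_t$ is $\mathcal G_t$-measurable. By (13) and summation by parts,
$$
\begin{aligned}
\mathbb ET_2&=\mathbb E\Big[\langle Z_{T+1},w_T\rangle-\sum_{t=2}^T\langle Z_t,w_t-w_{t-1}\rangle\Big]\\
&\le\sum_{t=2}^T\mathbb E\big[\bar a_t\|u_t-u_{t-1}\|\big]+C\sqrt{D\,\Omega_T}.
\end{aligned}
$$
The last step uses the Cauchy–Schwarz inequality, Lemma III.3 and $\sum_t\|v_t-v_{t-1}\|^2\le2RD$.

*Third term.* Lemmas III.1 and III.2 give $\mathbb ET_3\le C(e_1+V_T(B))$.

*Fourth term.* Let $\psi_j(u,\theta):=\langle\nabla F_j(u)-\nabla\tilde J(u,\theta),u-v_j\rangle$. For each $u$, this function has mean zero under $P_j$. It is Lipschitz in $u$ with a constant $C_\psi$ that does not depend on $K$. Write
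$$
\psi_j(u_j,\theta_j)=\psi_j(u_1,\theta_j)+\sum_{t=2}^j\big[\psi_j(u_t,\theta_j)-\psi_j(u_{t-1},\theta_j)\big].
$$
The first term has mean zero because $u_1=u^\circ$ is deterministic. The seeds are independent of $(\theta_t)$, so the conditional mean of the $t$th bracket given $\mathcal G_t$ is at most
$$2C_\psi\|u_t-u_{t-1}\|\;d_{\rm TV}\big(\mathrm{Law}(\theta_j\mid\theta_1,\dots,\theta_{t-1}),P_j\big).$$
Sum over $j$ and use (4). For $K\ge\max\{K_0,2C_\psi\}$, we obtain $\mathbb ET_4\le\sum_{t=2}^T\mathbb E[K\beta_t\|u_t-u_{t-1}\|]$.

*Conclusion.* Since $a_t=\bar a_t+K\beta_t$, the terms that are linear in $\|u_t-u_{t-1}\|$ cancel. Insert the bound on $\Omega_T$ from Lemma III.2, and use $\sqrt{Dy}\le D+y$ with $y=1+e_1+V_T(B)$. This yields
$$
\mathbb E[\mathrm{reg}(T;v)]\le C\big(D+e_1+V_T(B)+\sqrt{DQ_T(B)}\big)+C\sqrt{DS_T}-S_T .
$$
The last two terms sum to at most $C^2D/4$, which proves (14). ∎

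### C. Proofs in Section III-C

*Proof of Theorem III.6.* Take $f(x,u,\theta)=\theta u-u^2/2$, $\Theta=[-\frac12,\frac12]$ and $x_1=0$. Then $\tilde J(u,\theta)=\theta u$. Set
$$k:=1+\lfloor\Delta/2\rfloor,\qquad m:=\lfloor V/k\rfloor,\qquad\epsilon:=1/(4\sqrt m).$$
Thus $(1+\Delta)/3\le k\le V$ and $m\ge V/(2k)$.

Draw independent uniform signs $s_1,\dots,s_k$. On the $j$th block of $m$ consecutive steps, let $\theta_t=\pm\frac12$ with probabilities $(1\pm s_j\epsilon)/2$, so that $u_t^\star=-s_j$. After time $km$, let $\theta_t=0$ and keep $u_t^\star$ unchanged. Then $\Delta_T\le2(k-1)\le\Delta$ and $V_T\le km\le V$.

The regret at a step of block $j$ is $\frac\epsilon2(1+s_ju_t)$. Condition on the other signs. The laws of the past observations under $s_j=1$ and $s_j=-1$ have divergence at most $m\epsilon\log\frac{1+\epsilon}{1-\epsilon}\le4m\epsilon^2=\frac14$. By Pinsker's inequality, their total variation distance is below $\frac12$, and so $\mathbb E[s_ju_t]\ge-\frac12$.

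The regret averaged over the signs is thus at least $km\epsilon/4=k\sqrt m/16\ge\sqrt{(1+\Delta)V}/40$. Some choice of signs attains at least this average. ∎

*Proof of Theorem III.7.* Fix a smooth $\chi:\mathbb R\to[0,1]$ with $\chi=1$ on $(-\infty,\frac12]$, $\chi=0$ on $[1,\infty)$ and $|\chi'|\le4$. Let $\Theta=[0,1]$ and $x_1=\frac23$. For $\epsilon\in(0,\frac14]$ and $s=\pm1$, define
$$
f_s(x,u,\theta):=\frac{x+\theta}2+\frac{s\epsilon^2u}4\Big[\chi\Big(\frac x\epsilon\Big)\chi\Big(\frac{4\theta}\epsilon\Big)+\chi\Big(\frac{1-x}\epsilon\Big)\chi\Big(\frac{4(1-\theta)}\epsilon\Big)\Big].
$$
For each $\theta$, at most one of the two products is nonzero. Hence $|\partial_xf_s|\le\frac12+\epsilon\le\frac34$. All first and second derivatives are bounded uniformly in $\epsilon$.

The steady state is
$$
h_s(u,\theta)=\theta+\tfrac12s\epsilon^2u\,\chi_0(\theta),\qquad\chi_0(\theta):=\chi(4\theta/\epsilon)+\chi(4(1-\theta)/\epsilon).
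$$
Indeed, if $\theta<\epsilon/4$, this value is at most $\epsilon/2$, so $\chi(h_s/\epsilon)=1$ and the fixed-point equation holds. The case $\theta>1-\epsilon/4$ is symmetric, and otherwise the perturbation vanishes. Consequently,
$$
F_t(u)-F_t(u_t^\star)=\tfrac12(u+s\lambda_t)^2,\qquad u_t^\star=-s\lambda_t,\qquad\lambda_t:=\tfrac12\epsilon^2\,\mathbb E\chi_0(\theta_t).
$$

Run both plants with the same conditions and the same controller randomness. Let $\bar x_1=\frac23$ and $\bar x_{t+1}=(\bar x_t+\theta_t)/2$. For $x\in(\epsilon,1-\epsilon)$, both plants equal $(x+\theta)/2$ and have the same Jacobians. While $\bar x_t$ stays in this interval, both states therefore equal $\bar x_t$, and a trajectory-based controller applies the same inputs to both plants. At each such step, the regret averaged over $s$ is at least $\lambda_t^2/2$. The regret at every other step is nonnegative.

For part 1, take $\epsilon=\frac14$. Let $\theta_1,\theta_2,\dots=0,1,0,1,\dots$ up to time $V$, and keep $\theta_t$ constant afterwards. Then $\lambda_t\equiv2^{-5}$, $\Delta_T=0$ and $V_T=V-1$. Up to time $V$, the sequence $\bar x_t$ alternates between $\frac23$ and $\frac13$. One of the two plants therefore has expected regret at least $2^{-11}V$.

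For part 2, take $k:=1+\lceil\sqrt{2\log_2(4T)}\rceil$ and $\epsilon:=2^{-k}$. For $t<k$, both $\bar x_t$ and $1-\bar x_t$ are at least $2^{1-t}/3>\epsilon$. For $t\ge k$, the event $\bar x_t\le\epsilon$ requires $\theta_{t-j}\le2^{j-k}$ for all $j=1,\dots,k-1$. Its probability is thus at most $2^{-k(k-1)/2}\le1/(4T)$. The event $\bar x_t\ge1-\epsilon$ obeys the same bound.

With probability at least $\frac12$, then, $\bar x_t\in(\epsilon,1-\epsilon)$ for all $t\le T$. Since $\chi_0=1$ on a set of measure at least $\epsilon/4$, we have $\lambda_t\ge\epsilon^3/8$. One of the two plants therefore has expected regret at least $2^{-8}T\epsilon^6$. The claim follows from $k\le2+\sqrt{2\log_2(4T)}$. ∎

### D. Proofs in Sections III-D and III-E

In this setting $\omega_t\le C$. Update (16) does not involve $K$, so we take $K=K_0$ in the analysis. By (20), and by the boundedness of $\Gamma$ for $\ell=0$, we have $\mathbb E\|Y_{\ell,k}\|^2\le C\varepsilon_\ell^2$. Hence $\hat g_t$ and $Z_t$ have uniformly bounded second moments, and by (13) so does $M_t$. Write
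$$
\nabla F_t(u_t)-\hat g_t=Z_{t+1}-Z_t+M_t'+R_t, \tag{24}
$$
where $M_t':=M_t+\nabla F_t(u_t)-\nabla\tilde J(u_t,\theta_t)$ and $R_t:=\nabla\tilde J(u_t,\theta_t)-\gamma_t$. By independence, the $M_t'$ are martingale differences with bounded second moments. By Lemma III.1 and (18), $\mathbb E\|R_t\|\le C\rho^{t-1}$. Decompositions of this type are classical in stochastic approximation [22].

*Proof of Theorem III.8.* Put $w_t:=u_t-u_t^\star$ and $n_t:=\langle\nabla F_t(u_t)-\hat g_t,w_t\rangle$. Strong convexity and optimality give $\langle\nabla F_t(u_t),w_t\rangle\ge\mu\|w_t\|^2$. Combining this with (17) and Young's inequality,
$$
(1+2\mu\alpha)\|w_t\|^2\le(1+\mu\alpha)\|w_{t-1}\|^2+\frac{2\bar\Delta^2}{\mu\alpha}+2\alpha n_t .
$$
Let $\lambda:=(1+\mu\alpha)/(1+2\mu\alpha)$, so that $\mu\alpha/3\le1-\lambda\le\mu\alpha$. For $T\ge2$, unrolling gives
$$
\mathbb E\|w_T\|^2\le4R^2\lambda^{T-1}+\frac{2\bar\Delta^2}{\mu^2\alpha^2}+\frac{2\alpha}{1+2\mu\alpha}\sum_{t=2}^T\lambda^{T-t}\,\mathbb En_t .
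$$
Insert (24) into the last sum. The martingale differences contribute zero, and the $R_t$ contribute at most $C$. The remaining part is the expectation of
$$
\langle Z_{T+1},w_T\rangle-\lambda^{T-2}\langle Z_2,w_2\rangle-\sum_{t=3}^T\lambda^{T-t}\langle Z_t,w_t-\lambda w_{t-1}\rangle .
$$
Since $\|w_t-\lambda w_{t-1}\|\le\alpha\|\hat g_t\|+\bar\Delta+2R\mu\alpha$, this expectation is at most $C(1+\bar\Delta/\alpha)$. The theorem follows from $\bar\Delta\le\alpha^2+\bar\Delta^2/\alpha^2$ and $\alpha\le1/\mu$. ∎

*Proof of Theorem III.9.* Now put $w_t:=u_t-u_\infty^\star$, and define $n_t$ by the same formula. Since $\nabla\tilde J$ is Lipschitz in $\theta$, we have $\sup_{\mathcal U}\|\nabla F_t-\nabla F_\infty\|\le CW_1(P_t,P_\infty)$. By (17) and the strong convexity of $F_\infty$,
$$
(1+2\mu\alpha_t)\|w_t\|^2\le\|w_{t-1}\|^2+2\alpha_tn_t+C\alpha_tW_1(P_t,P_\infty). \tag{25}
$$

We claim that $\sum_t\alpha_tn_t$ converges almost surely. In (24), the terms $M_t'$ produce an $L^2$-bounded martingale, and the terms $R_t$ produce an almost surely absolutely convergent series. For the terms $Z_{t+1}-Z_t$, sum by parts. The resulting series converges absolutely almost surely, because
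$$
\sum_t\mathbb E\big[\|Z_t\|\,\|\alpha_tw_t-\alpha_{t-1}w_{t-1}\|\big]\le C\sum_t(\alpha_t^2+\alpha_{t-1}-\alpha_t)<\infty .
$$
The boundary term tends to zero almost surely, because $\sum_t\alpha_t^2\,\mathbb E\|Z_{t+1}\|^2<\infty$. This proves the claim.

On the event of convergence, let $U_t:=\|w_t\|^2+2\sum_{s>t}\alpha_sn_s$, so that $U_t-\|w_t\|^2\to0$. Then (25) becomes $(1+2\mu\alpha_t)U_t\le U_{t-1}+o(\alpha_t)$. For each $\epsilon>0$ and all large $t$, it follows that
$$(1+2\mu\alpha_t)(U_t-\epsilon)\le U_{t-1}-\epsilon .$$
Since $\prod_t(1+2\mu\alpha_t)=\infty$, we get $\limsup_tU_t\le\epsilon$. As $\epsilon$ is arbitrary, $w_t\to0$. ∎
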